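# Quasi-Polynomial Approximation Schemes for Simultaneous Topology Design, Repeater Insertion and Wire Sizing in the Rectilinear Plane

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the design of a signal net under the Elmore delay model when the routing topology, the cascaded drivers, the repeaters and the wire widths are all chosen together. The net lies in the rectilinear plane without obstacles, and the data are integers of size at most $U$. There is a power budget, and either (i) a budget on a weighted sum of sink delays, or (ii) a deadline for each sink.

For (i), and for an arbitrary library of wires and repeaters, we give a deterministic algorithm that meets both budgets within a factor $1+\varepsilon$ whenever they can be met exactly. It runs in time $2^{(\varepsilon^{-1}\log U)^{O(1)}}$. It yields a $(1+\varepsilon)$-approximation for the combined delay and power objective of Cong and Koh, with topology and repeaters free.

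For (ii), we obtain the same guarantee at every sink, in time quasi-polynomial in $U$ for fixed $\varepsilon$. Here we assume that the wire parameters, and the time constants of the repeaters, vary by at most a constant factor. Repeater sizes may vary freely. Both schemes rest on a separation property obtained by replicating a small part of an optimal design.

## 1 Introduction

The delay and power of a long net depend on its topology, its wire widths, and the drivers and repeaters placed on it. These choices interact. A repeater hides the capacitance behind it, which changes the best widths upstream and even the best topology. Cong and Koh [5] optimized drivers and wires together on a given tree. They left open the inclusion of repeaters, and named the inclusion of topology as their long-term goal. This paper treats the problem with both included.

When the tree is given, much is known. Van Ginneken [9] inserted buffers optimally by dynamic programming. Lillis, Cheng and Lin [13] added wire sizing and power. Hu, Li and Alpert [12] gave a fully polynomial approximation scheme for minimum-cost buffering under timing constraints.

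When the tree is free, the practical methods are heuristics, both without repeaters [3] and with them [1, 15]. Guarantees are available if the delay model is simplified to path length plus a penalty for branching [10, 11].

For the Elmore model itself, Scheifele [17] obtained the ratio 3.39 in polynomial time for rectilinear trees with one wire type and no repeaters. Rotter [16] gave an approximation scheme for buffered Steiner trees with a constant number of sinks. We know of no earlier $(1+\varepsilon)$ guarantee that chooses topology and repeaters together for an unbounded number of sinks.

We give two such guarantees, for nets in the obstacle-free rectilinear plane with integer data at most $U$. Theorem 3 covers weighted delay and power for every library. Theorem 5 covers individual deadlines and power for *regular* libraries, which include the technology of [5] with any set of driver sizes. Both algorithms take time quasi-polynomial in $U$ for fixed accuracy and, in the second case, fixed regularity. Both compete with the best design over all topologies, Steiner points and repeater positions.

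Our starting point is Arora's shifted dissection with portals [2], but its analysis does not carry over. A detour increases both resistance and capacitance, so a small expected increase in length does not control delay. Wires from different stages cannot be patched together. Finally, one signal path may cross cell boundaries many times, so rounding its arrival time at every crossing is too costly.

We overcome these difficulties in three steps. First, we replicate the parts of the design near cell boundaries, so that sinks in different cells become far apart along the tree. Second, we reach the portals by stretching all wires uniformly. Third, we summarize partial designs so that each rounded number depends on a short chain of others. For deadlines, we also show how the load of the replicas can be absorbed upstream without making any sink late.

Several ingredients are borrowed. The coloring of sinks uses a pigeonhole argument over shifts as in Chan [4], and produces sets padded at all scales in the sense of Mendel and Naor [14]. Counting partial solutions by type follows Das and Mathieu [6]. We also use heavy paths [18] and bottom-up enumeration as in [7, 9].

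Section 2 formulates the problems. Section 3 treats the weighted delay budget, and Section 4 treats deadlines. Section 5 lists open questions. Three routine proofs are in the Appendix.

## 2 Problem Formulation

### 2.1 Nets, Libraries and Designs

A net has a source and $n$ sinks at integer points of the rectilinear plane. Sink $z$ has a capacitance $c_z$ and a required polarity. A library lists:

- one or more *wire types*, each with resistance $r$, capacitance $c$ and power $p$ per unit length;
- zero or more *repeater types*, each with output resistance $r$, input capacitance $c$, intrinsic delay $\tau$ and power $p$, and each inverting or not.

A fixed *driver* at the source has its own $r$, $\tau$ and $p$. The driver and the repeaters are called *gates*.

A *design* $S$ is a rooted tree of *elements*. The root is the driver, the leaves are the sinks, and the other elements are wires and repeaters. The output point of an element is the input point of its children. A repeater has its input and output at one point, which may be anywhere. A wire has any length that is at least the distance between its ends. Wires may cross or overlap without contact. Every sink must receive its required polarity. Cascaded drivers are simply repeaters at the source.

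### 2.2 Delay and Power

Let $r_e,c_e,p_e$ be the parameters of element $e$, multiplied by the length if $e$ is a wire. The *stage* of a gate consists of the elements reached from it downward without passing through a repeater. The repeaters and sinks so reached belong to the stage and are its *taps*.

The *load* $C_e$ of a gate is the total capacitance of its stage. The load of a wire is the total capacitance below it in its stage. The Elmore delay of $e$ is

$$r_e(c_e/2+C_e)\ \text{ for a wire},\qquad \tau_e+r_eC_e\ \text{ for a gate}.$$

The delay $t_z(S)$ is the sum of these along the path to $z$. The power is $P(S)=\sum_e p_e$.

Decreasing a resistance or a capacitance never increases a delay. In particular, intermediate designs may contain elements with no sink below them, since these can be deleted.

### 2.3 Optimization Objectives

**Formulation 1** *Given weights $\lambda_z\ge0$ and budgets $P_0$ and $B$, find a design with $P(S)\le P_0$ and $t(S):=\sum_z\lambda_zt_z(S)\le B$.*

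**Formulation 2** *Given deadlines $B_z$ and a budget $P_0$, find a design with $P(S)\le P_0$ and $t_z(S)\le B_z$ for every sink $z$.*

An algorithm *solves a formulation within $1+\varepsilon$* if, whenever a solution exists, it returns a design that meets all the bounds multiplied by $1+\varepsilon$.

Electrical parameters are positive integers, coordinates and weights are nonnegative integers, and budgets and deadlines are rational. The integer $U\ge4$ bounds all these numbers, as well as $n$ and the size of the library. Logarithms are binary.

**Definition 1** *For an integer $\kappa\ge1$, a library is $\kappa$-regular if*

1. *each of $r,c,p$ varies by a factor of at most $\kappa$ over the wire types, and*
2. *$\tau_b+r_bc_b\le\kappa\,\tau_{b'}$ for all repeater types $b,b'$.*

In [5], a wire of width $w$ has $r=r_0/w$, $c=c_0w+c_1$, and power proportional to $c$. A driver of size $d$ has $r=R_{min}/d$, $c=C_gd$ and $\tau=R_{min}C_d$. This library is $\kappa$-regular whenever $\kappa\ge\max(W_r/W_1,\,1+C_g/C_d)$, regardless of the driver sizes. For the parameters tested in [5], $\kappa=4$ suffices.

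Meeting the power budget exactly, or the deadlines exactly, is strongly NP-hard even for 1-regular libraries (see the Appendix).

Throughout, $0<\varepsilon\le1$, $D=\lceil14/\varepsilon\rceil$ and $\delta=1/D$, so that $(1+\delta)^7\le1+\varepsilon$. A design $S'$ is *within a factor $\gamma$* of $S$ if its power and each of its sink delays are at most $\gamma$ times those of $S$.

## 3 Optimization under a Weighted Delay Budget

### 3.1 Properties of Near-Optimal Designs

The transformations in this subsection are used only in the analysis. The algorithm needs just the cells and the portals.

#### 3.1.1 Unit Designs

Let $\ell_0=1/(36DU^5)$. A *unit design* is one whose wires all have length $\ell_0$ and whose points all lie in $\ell_0\mathbb Z^2$.

**Lemma 1** *For every design $S$ with $P(S)\le U$ there is a unit design within a factor $1+\delta$ of $S$.*

The proof is in the Appendix. From now on, distances are measured in units of $\ell_0$.

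A *junction* is the output of an element, identified with the inputs of its children. The *tree distance* between two junctions is the number of wires between them. At the driver we keep a separate junction for each child, so that tree distances across the driver are infinite. The *depth* of a junction is the number of wires above it.

#### 3.1.2 Cells and Separation

Let $h$ be the least integer with $8^h\ge U/\ell_0$. Let $K$ be the least power of two greater than $2h$. For $1\le i\le h$ put

$$\mu_i=8^i,\qquad w_i=24D\mu_i,\qquad s_i=10\sigma w_i,\qquad\text{where }\ \sigma=30hK(K+3)D\,\Gamma. \tag{1}$$

The integer $\Gamma$ is 1 in Theorem 3 and will be larger in Section 4.

Fix a *shift* $a\in\{0,\dots,s_h-1\}$. For $0\le j<K$, the level-$i$ grid of *color* $j$ consists of the horizontal and vertical lines at coordinates $a+10jw_i+ks_i$, $k\in\mathbb Z$.

For a given sink, level and direction, at most one color has a line closer than $5w_i$ to the sink. Since $K>2h$, some color has no such line at any level. Give the sink the least such color.

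The *level-$i$ index* of a sink of color $j$ at $(x_1,x_2)$ is the pair $\lfloor(x_\nu-a-10jw_i)/s_i\rfloor$, $\nu=1,2$. A *level-$i$ cell* is a maximal set of sinks whose indices agree at all levels $i,\dots,h$. Each sink is a cell of level 0, and the set of all sinks is the *top cell*, of level $h+1$.

The cells form a tree under inclusion. A cell of level $1\le i\le h$ fits in a square of side $2s_i$. Hence every cell of level at least 2 has $O(1)$ children.

**Definition 2** *A unit design is separated if, for $1\le i\le h$, any two sinks in different level-$i$ cells are at tree distance greater than $4w_i$.*

A *strip* is the set of points having a given coordinate in an interval

$$[\,a+ks_i-10w_i,\ a+ks_i+10(K+1)w_i\,].$$

For a unit design $S$, let $A$ be the set of wires and repeaters whose input lies in a strip. If $a$ is uniformly random, then each element $e$ satisfies

$$K\cdot\Pr[e\in A]\ \le\ K\cdot\frac{2h(K+3)}{\sigma}\ =\ \frac{\delta}{15\Gamma}\ =:\ q. \tag{2}$$

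Suppose each wire and repeater $e$ is given a multiplicity $m(e)\in\{1,2,4,\dots,K\}$, and the driver has multiplicity 1. The *replicated design* $S[m]$ has copies $(e,0),\dots,(e,m(e)-1)$ of $e$, all in the position of $e$. If $f$ is the parent of $e$, then $(e,k)$ is a child of $(f,k\bmod m(f))$. A sink of color $j$ with parent $f$ is a child of $(f,j\bmod m(f))$.

**Lemma 2** *If $m=K$ on $A$, then $S[m]$ is separated. This remains true if the copies of some repeaters outside $A$ are fed through additional repeaters placed at the same point.*

**Proof:** Sinks in different level-$i$ cells have different indices at some level $i'\ge i$. So it suffices to consider sinks $z,z'$ with different level-$i$ indices. Suppose their tree distance is at most $4w_i$. Then so is their distance in the plane.

Their colors $j,j'$ differ. Otherwise a grid line of their common color would run between them, closer than $5w_i$ to both.

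After possibly exchanging the sinks, there are a coordinate and an integer $k$ such that their values $x,x'$ in this coordinate satisfy

$$x-a-10jw_i\ <\ ks_i\ \le\ x'-a-10j'w_i .$$

Thus $x$ and $x'$ lie in $[a+ks_i-4w_i,\ a+ks_i+10Kw_i+4w_i]$. Every point within $6w_i$ of either sink therefore lies in a strip.

Let $g$ be the lowest common ancestor of $z$ and $z'$. It is not the driver. Each element from the parent of $z$ up to $g$ has its input within $4w_i+1$ of $z$, so it is a copy of an element of $A$. All these copies have number $j$, because $m=K$ on $A$. Starting from $z'$, we find that $g$ also has number $j'$, a contradiction. □

**Theorem 1 (Separation Property):** *For every unit design $S$ there are a shift and a separated design $S'$ with $P(S')\le(1+\delta)P(S)$ and $t(S')\le(1+\delta)t(S)$.*

**Proof:** Take $m=K$ on $A$ and $m=1$ elsewhere. The path to a sink in $S[m]$ contains one copy of each element on its path in $S$. The load of a copy of $e$ is at most $\sum_f m(f)c_f$, summed over the elements $f$ that make up $C_e$.

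Hence $t(S[m])\le t(S)+\Delta$, where $\Delta$ is a nonnegative linear combination of the numbers $m(f)-1$. By (2), $\mathbb E\Delta\le q\,t(S)$. Likewise, the expected increase in power is at most $qP(S)$. By Markov's inequality, each of the two claimed bounds fails with probability at most $1/15$. □

#### 3.1.3 Fragments and Portals

Let $S$ be separated, with all its leaves sinks, and let $1\le i\le h$. Delete the driver. Cut the tree at each junction that is the output of a wire and has depth divisible by $w_i$, separating the children from the wire and from each other.

The pieces are the *level-$i$ blocks*. Any two junctions of a block are at tree distance at most $2w_i$. Each level-$i$ block lies in a level-$(i+1)$ block when $i<h$.

A level-$i$ block is *near* a level-$i$ cell $X$ if one of its junctions is within tree distance $w_i$ of a sink of $X$. The *fragments* of $X$ are the connected components of the elements in blocks near $X$. The only fragment of a level-0 cell is its sink. The only fragment of the top cell is $S$.

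A fragment is a subtree, so it has a unique top element. An *exit* of a fragment is an outside element whose parent is inside. For levels $1,\dots,h$, the *boundary junctions* of a fragment are the inputs of its exits, together with the input of its top unless the top is a child of the driver.

**Lemma 3** *Fragments of the same level are disjoint, and each fragment of a cell lies in a fragment of the parent cell. A boundary junction of a level-$i$ cell $X$ is within tree distance $3w_i$ of a sink of $X$, and at tree distance greater than $w_i$ from every sink.*

**Proof:** A block near two cells would put two of their sinks within $w_i+2w_i+w_i$ of each other. This contradicts separation. A block near a cell lies in a block near its parent, which gives the nesting.

A boundary junction belongs both to a block near $X$ and to a block not near $X$. Its distance to the nearest sink of $X$ therefore lies in $(w_i,3w_i]$. By separation, its distance to any other sink exceeds $4w_i-3w_i$. □

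For $1\le i\le h$, the *portals* of a level-$i$ cell are the source and the points of $\mu_i\mathbb Z^2$ within distance $4w_i$ of one of its sinks. There are $O(\sigma^2D^2)$ of them. The portal of a level-0 cell is the position of its sink.

**Theorem 2 (Portal Property):** *Give every wire of a separated design the length $1+\delta$. The junctions can then be moved, with the source and sinks fixed, so that each boundary junction is at a portal of its cell. All new coordinates are multiples of $1/(2D\mu_h)$. The result is within a factor $(1+\delta)^2$ of the original.*

**Proof:** The last statement holds because each resistance, capacitance and power grows by a factor of at most $1+\delta$.

Write $\varphi$ for the old positions. For a level-$i$ boundary junction $v$, let $u$ be the wire output above $v$ whose depth is smaller by $\mu_i$. The *zone* of $u$ consists of the junctions at or below $u$ whose depth exceeds that of $u$ by some $\zeta\le(2D+1)\mu_i$.

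Distinct zones of one level are disjoint. Indeed, their roots are wire outputs whose depths are equal or differ by at least $w_i$. Also, each junction of the zone is within tree distance $(2D+2)\mu_i\le w_i/6$ of $v$. By Lemma 3, its distance to the nearest sink lies in $(5w_i/6,\,19w_i/6]$. So zones of different levels are disjoint, and no zone contains a sink. No zone contains the source, which has depth 0.

Choose $\pi\in\mu_i\mathbb Z^2$ within distance $\mu_i$ of $\varphi(u)$. Move each junction $x$ of the zone to

$$\varphi'(x)=\begin{cases}\varphi(u)+\dfrac{\zeta}{\mu_i}\,\big(\pi-\varphi(u)\big)&\text{if }\zeta\le\mu_i,\\[2ex] \varphi(x)+\Big(1-\dfrac{\zeta-\mu_i}{2D\mu_i}\Big)\big(\pi-\varphi(x_0)\big)&\text{if }\zeta>\mu_i,\end{cases}$$

where $x_0$ is an ancestor of $x$ with $\zeta=\mu_i$.

Junctions at the two extreme values of $\zeta$ do not move, and the two ends of a repeater move together. In the first range a wire spans distance at most 1. In the second it spans at most $1+\delta$, since $|\pi-\varphi(x_0)|\le2\mu_i$. Finally, $v$ moves to $\pi$. This point is within $2\mu_i+3w_i\le4w_i$ of a sink of its cell, so it is a portal. □

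### 3.2 Dynamic Programming over Cells

In this subsection every wire has length $1+\delta$ and every point lies on the lattice of Theorem 2. A *pin* is a point together with a polarity.

Fix an integer $V=(UD)^{O(1)}$ such that every such design of power at most $4U$ has at most $V/2$ elements, and has all its capacitances, loads and delays in $[1/V,V]$. Put

$$H=(3h+1)(1+\lceil\log n\rceil),\qquad \eta=\delta/(4H).$$

The *labels* are the numbers $(1+\eta)^k/V$, for integers $k\ge0$, that do not exceed $4V$. For $1/V\le x\le2V$, let $x^\uparrow$ be the least label strictly greater than $x$. Then $x^\uparrow\le(1+\eta)x$.

#### 3.2.1 Macros and Assemblies

Partial designs are summarized by three kinds of abstract elements, called *macros*. Below, $x,y$ are pins, $\chi\in\{0,1\}$, and $c,d,C,T$ are labels.

- A *terminal* $(x,c,T)$ is a leaf at $x$ with capacitance $c$. It must be reached strictly before time $T$.
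- A *link* $(x,y,c,\chi,d,T,C)$ has input $x$, output $y$ and delay $d$. Under load $\omega$ it presents capacitance $c+\chi\omega$ at its input. It must be reached strictly before $T$, and its load must be at most $C$.
- A *feed* $(y,C,T)$ is a root whose output $y$ switches at time $T$. Its load must be at most $C$.

A tree of elements and macros with matching pins is *valid* if all these requirements hold. Validity persists when capacitances or delays decrease.

An *assembly* is a tree of wires, repeaters and macros, some of whose terminals are marked as *sockets*. It has one of three forms.

(a) It is rooted at the driver or at a feed, and it is valid.

(b) It has an open input $x$, presents capacitance at most $c$ there, and is valid when $x$ switches at time $T$. It *exports* the terminal $(x,c,T)$.

(c) It has an open input $x$ and one additional leaf at $y$, the *hole*. When $x$ switches at $T$ and the hole has capacitance $C$, it is valid and the hole is reached by time $T+d$. When the hole has capacitance $\omega$, it presents at most $c+\chi\omega$ at $x$. It *exports* the link $(x,y,c,\chi,d,T,C)$.

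In every form, each socket $(y,C,T)$ also exports the feed $(y,C,T)$. The assembly *imports* all its macros other than the sockets.

#### 3.2.2 The Tables

The table of a cell $X$ holds triples $(E,P,t)$. Here $E$ is a multiset of at most $V$ macros with pins at portals of $X$, and $P\le4U$.

For a sink $z$ with pin $x$, there is an entry $(\{(x,c,T)\},\,0,\,\lambda_zT)$ for all labels $c\ge c_z$ and $T$. We call $T$ the *label of $z$*. In Formulation 2 we set $\lambda_z=0$ and allow only $T\le(1+\varepsilon)B_z$.

For any other cell, choose one entry for each child and add them, obtaining $(I,P,t)$. Suppose a collection of assemblies imports exactly $I$, exports exactly $E$, and has power $P'$. Then $(E,P+P',t)$ is an entry. At the top cell we require $E=\emptyset$, and exactly one assembly must be rooted at the driver. No other cell may use the driver.

**Lemma 4** *Each entry $(\emptyset,P,t)$ of the top cell yields a design of power $P$ in which every sink is reached before its label. In particular, its weighted delay is at most $t$.*

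**Proof:** Unfold the entry, matching each import with an equal export of a child cell. We work from the top level down, and keep a forest of valid trees rooted at the driver or at feeds.

At each level, add the assemblies of form (a) as new trees. Substitute each assembly of form (b) or (c) for its matching terminal or link. The substituted assembly presents no more capacitance than the macro did. It is reached before $T$, its hole carries load at most $C$, and its delay to the hole is at most $d$. So validity is preserved. At level 0, substitute the sinks.

Only feeds and sockets now remain, matched in pairs. Replace each socket by everything below its feed.

In a valid tree rooted at a feed of time $T$, every socket has a time greater than $T$. So if we pass repeatedly from a tree to the tree holding its matching socket, the feed times strictly decrease. We must end at the tree of the driver. The result is therefore a single tree.

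Working upward from the leaves, no load exceeds its value in the forest. Working downward, no arrival time does either. □

**Lemma 5** *Let $S$ be separated for the current shift, with $P(S)\le2U$. In Formulation 2, assume also that $(1+\delta)^3t_z(S)\le(1+\varepsilon)B_z$ for all $z$. Then the top cell has an entry of power at most $(1+\delta)P(S)$ in which each sink $z$ has label at most $(1+\delta)^3t_z(S)$.*

**Proof:** Apply Theorem 2. A *true* value will mean a value in the resulting design.

For each element other than a sink, choose a child with the most sinks below it. Call the edge to this child *heavy* and the other edges *light*. A path from the root has at most $\log n$ light edges. An exit of a fragment $F$ is its *main exit* if it is reached from the top of $F$ by heavy edges only. There is at most one. The other exits are *side exits*.

*Macros.* For a fragment $F$ of level at most $h$, we use a link from its input to its main exit, or a terminal if it has no main exit. The labels are written $c(F)$, $T(F)$ and, for a link, $d(F)$ and $C(F,f)$, where $f$ is the main exit. We set $\chi=1$ exactly when the path in $F$ to the main exit contains no repeater. For each side exit $f$ we also use a feed with labels $C(F,f)$ and $T(F,f)$. All pins are at portals.

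*Assemblies.* Obtain $F^\circ$ from a fragment $F$ of positive level as follows. Replace each child fragment by its link or terminal, and hang each side exit of that child from the corresponding feed. Put the hole at the main exit of $F$, and a socket with labels $C(F,f),T(F,f)$ at each side exit $f$ of $F$.

Then $F^\circ$ consists of one *top tree* and some trees rooted at feeds. The hole is in the top tree. This is because the heavy path leading to it leaves every child fragment it meets by that fragment's main exit.

*Labels.* Let $F'$ be the fragment one level above $F$. Define:

- $c(F)=x^\uparrow$, where $x$ is the capacitance presented by the top tree of $F^\circ$ with the hole unloaded, or $x=c_z$ if $F$ is a sink $z$;
- $C(F,f)=x^\uparrow$, where $x$ is the load on the corresponding link or feed in $F'^\circ$;
- $d(F)=x^\uparrow$, where $x$ is the delay from the input to the hole in $F^\circ$;
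- $T(F)=x^\uparrow$, where $x$ is the arrival time at the link or terminal of $F$ in $F'^\circ$;
- $T(F,f)=x^\uparrow$, where $x$ is the arrival time at the socket of $f$ in $F^\circ$.

Except in the first item, holes carry their labeled loads and open inputs switch at their labeled times. If these definitions are not circular, every tree of every $F^\circ$ is an assembly with the intended imports and exports. With the rounding omitted, the true values satisfy the same equations. It remains to bound the chains of dependencies.

Associate $c(F)$ and $T(F)$ with the top of $F$, and associate $C(F,f)$ and $T(F,f)$ with $f$.

Capacitance labels depend only on capacitance labels, and the associated element never moves up along a chain. The possible steps are:

- from $C(F,f)$ to a $C$-label one level higher, or to a $c$-label of the same level;
- from $c(F)$ to a $c$-label one level lower, or to $C(F,f)$ for a side exit $f$.

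The last kind of step passes a light edge, so it occurs at most $\log n$ times. Between such steps the level first rises and then falls, through at most $2h+1$ labels. So a chain has at most $H$ labels. Each capacitance label, and hence each element delay in each $F^\circ$, is at most $(1+\eta)^H$ times its true value.

Among the time labels, the associated element never moves down. The possible steps between $T$-labels are:

- from $T(F)$ to $T(F')$, or to a label $T(G,g)$ of the same level;
- from $T(F,f)$ to a label $T(G,g)$ one level lower, or to $T(F)$.

Again the last kind passes a light edge, and at most $2h+1$ labels occur between such steps. A chain may end with $d$-labels. There are at most $h$ of these, since $d(F)$ depends only on $d$-labels one level lower and on element delays.

Thus each time label is at most $(1+\eta)^{2H}\le1+\delta$ times its true value. In particular, all the labels needed exist. Together with the factor $(1+\delta)^2$ from Theorem 2, this proves the lemma. □

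**Lemma 6** *All tables can be computed in time $2^{(\sigma D\log U)^{O(1)}}$.*

**Proof:** A cell and its children have $O(\sigma^2D^2)$ distinct portals. This includes level 1, where the children are at integer points of a square of side $2s_1$. There are $O(\eta^{-1}\log V)$ labels. So a cell involves $M=(\sigma D\log U)^{O(1)}$ types of macro, and at most $(V+1)^M$ multisets.

To enumerate assemblies, consider any set of subtrees with a common input pin. Its *record* consists of:

- the pin, the capacitance presented, and the strict upper bound on the input time imposed by validity;
- the power, and the multisets of imports and of sockets;
- if it contains the hole, the hole's pin and load, the delay to the hole, and whether the hole's load is visible at the input.

Start from single leaves. Two operations generate all such sets: joining two sets at the same pin, with at most one hole between them, and placing a wire, repeater or link on top of a set. In both, the new record and the load check depend only on the old records. A record also determines the assemblies that the set can form.

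Discard records with power above $4U$ or with multisets larger than $V$. The remaining numbers are bounded by $V^{O(1)}$ and have a common denominator of $(D\log U)^{O(1)}$ bits. So there are $2^{(\sigma D\log U)^{O(1)}}$ records, and their closure under the two operations can be computed in time polynomial in this number.

Sums over children and over assemblies are formed one term at a time, keeping only distinct values and one witness for each. There are at most $(h+2)n$ cells. □

### 3.3 The Approximation Scheme

```
Function Synthesize(net, library, budgets, ε, Γ)
  for each shift a = 0, ..., s_h − 1 do
    color the sinks; build the cells and their portals;
    compute the tables from level 0 to level h+1;
    if the top cell has an entry (∅, P, t) with P ≤ (1+ε)P0
       and, in Formulation 1, t ≤ (1+ε)B then
      return the design of Lemma 4;
  end for
  report that the budgets cannot be met;
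end Function
```
*Table 1: The algorithm for both formulations.*

**Theorem 3** *For every library, Formulation 1 can be solved within $1+\varepsilon$ deterministically in time $2^{(\varepsilon^{-1}\log U)^{O(1)}}$.*

**Proof:** Run Table 1 with $\Gamma=1$. By Lemma 4, any output meets the relaxed budgets.

Suppose the budgets can be met. Lemma 1 and Theorem 1 give a shift and a separated design that meets them within $(1+\delta)^2$. Lemma 5 then gives an entry that meets them within $(1+\delta)^5\le1+\varepsilon$.

The time bound follows from Lemma 6, since $\sigma=(D\log U)^{O(1)}$ and there are $(UD)^{O(1)}$ shifts. □

**Corollary 1** *Let $0\le\alpha\le U$ and $1\le\gamma\le U$ be integers. In time $2^{(\varepsilon^{-1}\log U)^{O(1)}}$ one can minimize $\alpha P(S)+\gamma t(S)$ within a factor $1+\varepsilon$. In the same time, if $t(S)\le B$ is achievable, one can find a design with weighted delay at most $(1+\varepsilon)B$ and power at most $1+\varepsilon$ times the minimum under the bound $B$.*

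The proof is in the Appendix.

## 4 Optimization under Sink Deadlines

Theorem 1 controls only an average, and a sink whose path runs along a strip may become much slower. We now extend the replication upstream until the extra load is harmless to every sink.

Assume that the library is $\kappa$-regular, and put

$$L=\kappa D,\qquad\theta=\frac{\delta}{8L\kappa^2},\qquad Q=2\kappa D(1+\log K),\qquad\Gamma=(3/\theta)^{2Q}. \tag{3}$$

### 4.1 Properties of Near-Optimal Designs

A *branch* $\beta$ of a gate consists of one child of the gate, its *top*, and everything below that child in the stage. Let $C_\beta$ be its total capacitance.

A branch is *trunked* if it is a single tap, or if for some $k\ge1$ the following holds. It starts with a path of $k$ wires, its other elements lie below the last of these, and at most $3Lk$ of those other elements are wires.

The next proof reconnects large subtrees directly to their gate, as in [17].

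**Lemma 7** *For every unit design $S$ there is a unit design within a factor $1+\delta$ of $S$ whose branches are all trunked.*

**Proof:** Consider the stage of a gate $b$. For a wire $e$, let $k(e)$ be the number of wires from $b$ to $e$, including $e$.

Suppose some unfrozen wire $e$ has at least $Lk(e)$ wires below it in the stage. Take a lowest such $e$. Each child of $e$ heads a subtree with at most $L(k(e)+1)\le2Lk(e)$ wires of the stage. So some set of children heads between $Lk(e)$ and $3Lk(e)$ such wires in total. Move these subtrees to the end of a new copy of the path from $b$ to $e$, and freeze the new branch. Repeat as long as possible.

The frozen branches are trunked. So are the others, with $k=1$. No wire, and no copy of one, has a larger load than before.

The number of wires in the stage grows by a factor of at most $1+1/L$. By regularity, the load of $b$ and the wire power grow by a factor of at most $1+\kappa/L=1+\delta$. □

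**Lemma 8** *If capacitance totaling at most $\theta C_\beta$ is added to a trunked branch $\beta$, the delay from its input to any of its taps grows by a factor of at most $1+\delta$.*

**Proof:** For a single tap there is nothing to prove. Otherwise let $r$ and $c$ be the least resistance and capacitance of a unit wire. Let $C'$ be the capacitance below the initial path of $k$ wires. That path has delay at least

$$r\,(ck^2/2+kC')\ \ge\ krC_\beta/(2\kappa),$$

because $C_\beta\le k\kappa c+C'$. Any path in $\beta$ has resistance at most $4Lk\kappa r$. So the increase is at most $4Lk\kappa r\,\theta C_\beta=\delta krC_\beta/(2\kappa)$. □

**Theorem 4 (Separation at Every Sink):** *Suppose the library is $\kappa$-regular and $\Gamma$ is given by (3). For every unit design $S$ with trunked branches, there are a shift and a separated design within a factor $(1+\delta)^2$ of $S$.*

**Proof:** For $\xi\ge0$, let $\rho(\xi)$ be the least power of two that is at least $\max(1,\xi/\theta)$, capped at $K$. Then

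$$\rho(\xi)-1\le2\xi/\theta,\qquad\text{and either }\ \rho(\xi)=K\ \text{ or }\ \xi\le\theta\rho(\xi). \tag{4}$$

*Amplifiers.* The *rank* of a repeater is the number of repeaters on its path from the driver, itself included. Suppose a repeater $b\notin A$ has rank divisible by $Q$ and receives multiplicity $m(b)>1$. We then feed its copies through an *amplifier*, attached to copy 0 of its parent.

The amplifier is a complete binary tree of repeaters of the type of $b$, placed at the position of $b$. Its number of levels is whichever of $\log m(b)$ and $1+\log m(b)$ is even. Each repeater on its last level drives at most two copies of $b$.

The amplifier preserves polarity and presents capacitance $c_b$. It contains at most $2m(b)\le4(m(b)-1)$ repeaters. By regularity, its delay is at most $2\kappa\tau_{min}(1+\log K)$, where $\tau_{min}$ is the least intrinsic delay of a repeater type.

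Let $\bar m(e)$ be the number of copies of $e$ seen from above. It is 1 for sinks and amplified repeaters, and $m(e)$ otherwise.

*Multiplicities.* We define $m$ from the bottom stages upward. Consider the stage of a gate $b$. For a tap $e$, put $m_0(e)=\bar m(e)$. For a wire $e$, put $m_0(e)=K$ if $e\in A$, and $m_0(e)=1$ otherwise. For each branch $\beta$, set

$$\xi_\beta=\frac1{C_\beta}\sum_{e\in\beta}c_e\,(m_0(e)-1),\qquad m(e)=\max\big(m_0(e),\rho(\xi_\beta)\big)\ \text{ for the wires }e\in\beta .$$

If $b$ is a repeater, set

$$\xi_b=\frac1{C_b}\sum_\beta C_\beta\,\big(\bar m(\mathrm{top}\,\beta)-1\big),\qquad m(b)=\begin{cases}K&\text{if }b\in A,\\ \rho(\xi_b)&\text{otherwise.}\end{cases}$$

Let $S'$ be $S[m]$ with the amplifiers. It is separated by Lemma 2.

*Delays, for any shift.* Consider a branch $\beta$ containing a wire, and write $\rho=\rho(\xi_\beta)$. All its wires have multiplicity divisible by $\rho$. So passing from a copy to its parent within the branch preserves the copy number modulo $\rho$.

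Hence one copy of the top wire has at most $\max(1,m_0(e)/\rho)$ visible copies of each $e\in\beta$ at or below it. The capacitance in excess of one copy of each element is zero if $\rho=K$. Otherwise, by (4), it is at most $\xi_\beta C_\beta/\rho\le\theta C_\beta$. By Lemma 8, crossing any copy of the branch takes at most $1+\delta$ times as long as in $S$.

Similarly, one copy of a repeater $b$ drives at most $\max(1,\bar m(\mathrm{top}\,\beta)/m(b))$ copies of each branch $\beta$. Each has capacitance at most $(1+\theta)C_\beta$. By (4), the load is at most $(1+\theta)^2C_b\le(1+\delta)C_b$.

A sink $z$ with $\nu$ repeaters above it in $S$ has $t_z(S)\ge\nu\tau_{min}$. It meets at most $\nu/Q$ amplifiers. By the choice of $Q$, they add at most $\delta\,t_z(S)$ to its delay.

So $t_z(S')\le(1+2\delta)t_z(S)$ for every $z$, provided that the load of the driver grows by a factor of at most $1+\delta$.

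*Choice of the shift.* Let the shift be random. Suppose every tap $e$ of a stage has $\mathbb E[\bar m(e)-1]\le u$, where $u\ge q$. By (2), $\mathbb E\xi_\beta\le u$ for each branch. By (4), each wire of the stage has

$$\mathbb E[m(e)-1]\le q+2u/\theta\le3u/\theta .$$

If the gate $b$ of the stage is a repeater, it follows that $\mathbb E\xi_b\le3u/\theta$ and

$$\mathbb E[m(b)-1]\le q+6u/\theta^2\le(3/\theta)^2u .$$

A repeater whose rank is divisible by $Q$ has $\bar m>1$ only if it lies in $A$. So $\mathbb E[\bar m-1]\le q$ for such a repeater, as for a sink. The recursion therefore restarts every $Q$ ranks, and every wire and repeater satisfies

$$\mathbb E[m(e)-1]\le\Gamma q=\delta/15 .$$

The added power, including amplifiers, is at most $5\sum_ep_e(m(e)-1)$. Its expectation is at most $\delta P(S)/3$. The added load on the driver is at most $\sum_e c_e(\bar m(e)-1)$, summed over its stage. Its expectation is at most $\delta/15$ times the old load. By Markov's inequality, for some shift both the power and this load grow by a factor of at most $1+\delta$. □

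### 4.2 The Approximation Scheme

**Theorem 5** *For $\kappa$-regular libraries, Formulation 2 can be solved within $1+\varepsilon$ deterministically in time*

$$2^{(\log(U/\varepsilon))^{O(\kappa\varepsilon^{-1}\log(2\kappa/\varepsilon))}} .$$

**Proof:** Run Table 1 with $\Gamma$ from (3). By Lemma 4, any output meets the relaxed bounds.

Suppose a solution exists. Lemma 1, Lemma 7 and Theorem 4 give a shift and a separated design within a factor $(1+\delta)^4$ of it. Since $(1+\delta)^7\le1+\varepsilon$, Lemma 5 applies and gives an acceptable entry.

Since $Q=O(\kappa D\log K)$, we have $\Gamma=K^{O(\kappa D\log(\kappa D))}$. Also $K=O(\log(U/\varepsilon))$. The time bound follows from (1) and Lemma 6. □

**Corollary 2** *For $\kappa$-regular libraries, within the time bound of Theorem 5, one can minimize the maximum sink delay within a factor $1+\varepsilon$. If given deadlines are achievable, one can also meet them within $1+\varepsilon$, with power at most $1+\varepsilon$ times the minimum needed to meet them exactly.*

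## 5 Conclusion and Future Work

In the obstacle-free plane, the topology, drivers, repeaters and wire widths of a net can be optimized together to any fixed accuracy, in time quasi-polynomial in the magnitude of the data. This holds for every library under a weighted delay budget, and for regular libraries under individual deadlines. The exponents are large, so the results describe approximability and are not proposed as practical tools.

It remains open whether polynomial time is possible with repeaters, and whether Theorem 5 holds without regularity. Our proofs also move wires and repeaters freely. Blockages, prescribed repeater sites and slew-dependent gate delays would require further ideas.

## Appendix

Lengths here are in the original units.

### 1 Proof of Lemma 1

Since $P(S)\le U$, the total wire length plus the number of gates is at most $U$. So the total resistance is at most $U^2$, and the total capacitance is at most $2U^2$.

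Consider a maximal path of wires without branching. It ends at a branching, a repeater or a sink, so there are at most $3U$ such paths. Reordering its wires preserves its length, resistance and capacitance. Exchanging consecutive wires $e,f$ only replaces the delay term $r_ec_f$ by $r_fc_e$.

We may therefore sort each path by increasing $r/c$, keeping equal types together. This is the usual exchange argument behind monotone wire sizing. Merging or splitting wires of one type changes no delay. So we may assume there are at most $3U^2$ wires.

Move each junction to a nearest point of $\ell_0\mathbb Z^2$. Replace each length $\ell$ by the least multiple of $\ell_0$ that is at least $\ell+2\ell_0$, and split the wires into unit pieces along the lattice.

The total resistance, capacitance and power each grow by at most $y=9U^3\ell_0=\delta/(4U^2)$. Apart from intrinsic delays, a sink delay is a sum of products $r_ec_f$ with coefficients at most 1. So it grows by at most $y(3U^2+y)\le\delta$. The power and all sink delays are at least 1, and the lemma follows. □

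### 2 Proof of Corollaries 1 and 2

We show that only budgets of size $U^{O(1)}$ need be tried.

If any design exists, so does the one that joins each sink to the source by its own wire, with one inverter where needed. Its power and delays are $U^{O(1)}$. So in every case we may assume that each *critical* sink has delay at most some $B'=U^{O(1)}$. Here critical means of positive weight in Corollary 1, and every sink is critical in Corollary 2.

Call a gate critical if a critical sink lies below it. Such a gate has delay at least 1 and load at most $B'$. So there are at most $nB'$ critical gates, and each of their stages has wire length at most $B'$.

There are at most $n$ topmost noncritical gates. Replace everything below each of them by direct wires to its sinks, with inverters where needed. This changes no critical delay and gives power $U^{O(1)}$. Keep whichever of the old and new designs has less power.

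Now apply Theorem 3 or 5 with accuracy $\varepsilon/3$. Let each budget that is not prescribed range over the multiples of $\varepsilon/3$ up to $U^{O(1)}$, and return the best design found. The power and any nonzero delay objective are at least 1, so the total loss is at most $(1+\varepsilon/3)^2\le1+\varepsilon$. □

### 3 Hardness of the Exact Problems

It is strongly NP-hard to decide whether integer points have a rectilinear Steiner tree of length at most a given integer $\Lambda$ [8]. The optimal length is an integer.

Take one point as the source and the other $n$ as sinks of capacitance 1. Use no repeaters, one wire type with $r=c=p=1$, and a driver with $\tau=p=1$ and resistance $R=\Lambda(\Lambda+n)+1$.

A design of length $\ell$ has power $1+\ell$. Each of its sink delays lies between $1+R(\ell+n)$ and $1+(R+\ell)(\ell+n)$. So the Steiner tree exists if and only if the power budget $\Lambda+1$ can be met. It also exists if and only if the common deadline $1+(R+\Lambda)(\Lambda+n)$ can be met. □
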